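# Existence Thresholds for Smooth Stationary Equilibria in Merton's Problem without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when the infinite-horizon Merton problem with utility $c^p/p$ and a non-exponential discount function $h$ has an equilibrium. Ekeland and Pirvu obtained linear equilibria from the roots of a scalar equation. We consider all stationary $C^1$ feedback policies that keep wealth positive and have a finite $C^2$ value, with no growth condition. If $0<p<1$ and the discount rate is nonincreasing, an equilibrium exists if and only if the scalar equation has a root. For mixtures of two exponentials this gives an explicit frontier. If $p<0$ and $h$ is an integrable generalized hyperbola, we prove a lower bound on the returns needed for an equilibrium. Below it there is none, although the problem with commitment is well posed, and the bound is exact when the interest rate is zero. Finally, for every $p<1$, $p\ne0$, we construct a discount function and a market that have an equilibrium but no equilibrium with a constant proportion of wealth in the stock. For $0<p<1$ a signed combination of three exponentials suffices.

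## 1 Introduction

A decision-maker whose discount rate is not constant will want to revise her plans. If she cannot bind her successors, the natural object is an equilibrium between them. Ekeland and Pirvu [7] defined such equilibria for Merton's problem. With an infinite horizon and power utility, they looked for policies proportional to wealth. This leads to one equation for the consumption rate, which is quadratic for a mixture of two exponentials. They showed that it can have two admissible roots.

The equation can also have no root. One would then like to know whether equilibrium has disappeared, or only the linear ansatz has failed. Scale invariance does not decide this, because a scale-invariant game may have equilibria that are not scale invariant. We show that both things happen.

**Existing Research**

Linear equilibria go back to Phelps and Pollak [14], and Krusell and Smith [10] showed that nonlinear ones can be abundant. In a deterministic quasi-hyperbolic model, Cao and Werning [1] prove existence and give conditions under which all Markov equilibria save, or all dissave. For Merton's problem with power utility and a finite horizon, existence for general discount functions is in [8] and [15]. Mbodji and Pirvu [13] and Mbodji [12] describe finite-horizon equilibria through a utility weighted discount rate. We use the stationary form of their device.

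Two recent papers prove non-existence. Lü, Ma and Wang [11] do so for continuous equilibria of control problems whose diffusion may degenerate. Closest to us, Chen, Li and Wang [2] take any integrable discount function whose rate tends to zero and construct a deterministic linear-quadratic problem with no time-invariant *linear* equilibrium. We know of no earlier result that excludes nonlinear equilibria in Merton's problem with non-exponential discounting, or produces them where linear ones are absent.

**Our Contributions**

All results concern the smooth stationary policies of Definition 2.1.

1. For relative risk aversion below one and decreasing impatience, the existence region given by the equation of [7] cannot be enlarged (Theorem 4.1).
2. For relative risk aversion above one and integrable hyperbolic discounting, there is no equilibrium in markets with low returns (Theorem 4.3). Our necessary condition and the linear sufficient condition differ by the factor $1+2r/\theta^2$, where $r$ is the interest rate and $\theta$ the Sharpe ratio.
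3. Neither hypothesis in the first result can be dropped (Theorem 4.5). In the examples equilibria exist, and in each of them the proportion held in the stock depends on wealth.

**Organization of the paper**

Section 2 sets up the model. Section 3 rewrites the equilibrium condition, Section 4 states the results, and Section 5 concludes. The longer proofs are collected in the Appendix.

## 2 The model and problem formulation

### 2.1 Financial Market

There is a savings account with rate $r\ge0$, and a stock with excess return $\mu>0$ and volatility $\sigma>0$, driven by a Brownian motion $W$. We write
$$\theta=\mu/\sigma,\qquad \nu=\theta^2/2,\qquad b=r+\nu .$$

### 2.2 Utility Function

Utility is $U(c)=c^p/p$, with $p<1$ and $p\neq0$. We set
$$\kappa=\frac p{1-p},\qquad y=r+\frac{\mu^2}{2(1-p)\sigma^2}=b+\nu\kappa .$$
Thus $y>0$ is the certainty-equivalent return on Merton's portfolio.

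### 2.3 Discount Function

Throughout, $h$ is positive, nonincreasing, integrable and $C^2$, with $h(0)=1$ and $|h'|+|h''|\le Ch$. The letter $C$ denotes positive constants that may change from line to line. The discount rate is $R=-h'/h$, and
$$\hat h(s)=\int_0^\infty e^{-st}h(t)\,dt\in(0,\infty].$$

We say that $h$ has *decreasing impatience* if $R$ is nonincreasing. We then put $q=R(0)$ and $\rho_\infty=\lim_{t\to\infty}R(t)$. Positive mixtures of exponentials have this property. They include the generalized hyperbolas $(1+\gamma t)^{-\beta}$, with $\gamma>0$ and $\beta>1$.

### 2.4 Investment-consumption policies

A stationary policy $F=(F_1,F_2)$ gives the amount held in the stock and the consumption flow as functions of wealth, so that
$$dX_t=[rX_t+\mu F_1(X_t)-F_2(X_t)]\,dt+\sigma F_1(X_t)\,dW_t .\tag{2.1}$$

**Definition 2.1.** A $C^1$ map $F:(0,\infty)\to\mathbb R\times(0,\infty)$ is *admissible* if the solutions of (2.1) stay in $(0,\infty)$ and
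$$v(x)=\mathbb E_x\int_0^\infty h(t)U(F_2(X_t))\,dt$$
is finite and of class $C^2$.

Take $x>0$, a compact interval in $(0,\infty)$ with $x$ in its interior, and $(\pi,c)\in\mathbb R\times(0,\infty)$. Let the agent hold $\pi$ in the stock and consume $c$ until time $\epsilon$, or until wealth leaves the interval if that is sooner. Her successors apply $F$ to the wealth they inherit. Call her expected utility $J_\epsilon$.

**Definition 2.2.** An admissible $F$ is an *equilibrium* if $\liminf_{\epsilon\downarrow0}(v(x)-J_\epsilon)/\epsilon\ge0$ for all these choices.

The exit time only serves to avoid growth assumptions. Proposition 3.1(i) shows that we recover the equilibrium conditions of [7].

### 2.5 Objective

The linear policy
$$F_1(x)=\frac{\mu x}{(1-p)\sigma^2},\qquad F_2(x)=zx,\qquad z>0,$$
has value $z^p\,\hat h(p(z-y))\,x^p/p$. By Proposition 3.1(i), it is an equilibrium exactly when
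$$\varphi(z):=z\,\hat h\big(p(z-y)\big)=1 .\tag{2.2}$$
This is the equation of [7, Section 4.1]. We want to know what happens when it has no positive root.

## 3 General Discount Function

Let $Q\in C^1(\mathbb R)$ be bounded with bounded derivative. Define
$$dZ_t=(y+\nu\kappa-Q(Z_t))\,dt+\theta\,dW_t,\qquad 
N_tf(\xi)=\mathbb E_\xi\Big[e^{\int_0^t(\kappa(y-Q)-Q')(Z_s)\,ds}f(Z_t)\Big].\tag{3.1}$$
The positive semigroup $N_t$ has generator
$$\mathcal Af=\nu f''+\big((y+\nu\kappa-Q)f\big)'+\kappa(y-Q)f .$$
If $Q$ is periodic, $\Lambda$ denotes the principal eigenvalue of $\mathcal A$ on periodic functions.

**Proposition 3.1.**

(i) *An admissible policy is an equilibrium if and only if $v'>0$, $v''<0$ and*
$$F_1=-\frac{\mu v'}{\sigma^2v''},\qquad F_2=(v')^{1/(p-1)}.\tag{3.2}$$

(ii) *In an equilibrium, $\xi=-\log v'(x)$ maps $(0,\infty)$ onto $\mathbb R$, and along the wealth process*
$$d\xi_t=(b-Q(\xi_t))\,dt+\theta\,dW_t.$$
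*Here $Q$ is $C^1$, $Q'$ is bounded, and $\inf R\le Q\le\sup R$. The function $n(\xi)=1/F_2'(x)$ satisfies $n\ge1/C$, $|n'|\le Cn$ and, almost everywhere,*
$$n=\int_0^\infty h(t)N_t1\,dt,\qquad Qn=-\int_0^\infty h'(t)N_t1\,dt .\tag{3.3}$$

(iii) *Conversely, let $Q$ be smooth and periodic, with $\int_0^\infty h(t)e^{\Lambda t}dt<\infty$. If (3.3) holds for some $n$, then there is an equilibrium of class $C^\infty$.*

The proof is in Appendix A. The function $Q$ is the utility weighted discount rate of [12, 13].

**Remark 3.2.** An equilibrium with $F_1(x)/x$ constant is linear. Indeed (3.2) makes $v'$ and $F_2$ powers of $x$, and $F_2'$ is bounded by (ii).

Decreasing impatience enters through a continuous form of Kaluza's classical lemma; see [9]. We include its short proof.

**Lemma 3.3.** *If $h$ has decreasing impatience, there is a continuous $k\ge0$ with $k*h=h'+qh$. Consequently*
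$$1/\hat h(s)=s+q-\hat k(s)\quad\text{whenever }\hat h(s)<\infty,\tag{3.4}$$
*and every equilibrium satisfies, almost everywhere,*
$$(q-Q)\,n=\int_0^\infty k(l)\,N_ln\,dl.\tag{3.5}$$

*Proof.* Divide the convolution equation by $h(t)$ and differentiate. This gives the equivalent Volterra equation
$$k(t)=-R'(t)+\int_0^t\big(R(t-l)-R(t)\big)\frac{h(t-l)}{h(t)}\,k(l)\,dl .$$
Its source and kernel are nonnegative, so its Neumann series is nonnegative. Laplace transforms give (3.4). The semigroup property and (3.3) give (3.5). $\square$

## 4 Existence and Non-existence

### 4.1 Risk Aversion below One

**Theorem 4.1.** *Let $0<p<1$ and let $h$ have decreasing impatience. An equilibrium exists if and only if (2.2) has a positive root.*

The proof, in Appendix B, averages $Q$ along paths run backward from a distant date. The average satisfies (2.2) as an inequality, which is enough to produce a root.

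**Corollary 4.2.** *Let $0<p<1$ and $h(t)=\lambda e^{-\rho_1t}+(1-\lambda)e^{-\rho_2t}$, with $0<\rho_1<\rho_2$ and $0<\lambda<1$. If $\lambda\ge p$, an equilibrium exists if and only if $py<\rho_1$. If $\lambda<p$, an equilibrium exists if and only if*
$$py\le\rho_1+(\rho_2-\rho_1)\Big(\sqrt{p(1-\lambda)}-\sqrt{\lambda(1-p)}\Big)^2 .$$

*Proof.* Put $s=p(z-y)$, $\bar\rho=\lambda\rho_2+(1-\lambda)\rho_1$ and $K=\lambda(1-\lambda)(\rho_2-\rho_1)^2$. Then (2.2) reads
$$y=\frac1{\hat h(s)}-\frac sp=q-\frac s\kappa-\frac K{s+\bar\rho},\qquad s>-\rho_1 .$$
The right side is strictly concave and tends to $-\infty$ as $s\to\infty$. At $s=-\rho_1$ it has value $\rho_1/p$ and slope $1/\lambda-1/p$. When this slope is positive, the maximum is $q+\bar\rho/\kappa-2\sqrt{K/\kappa}$. Multiplying by $p$ gives the stated bound. $\square$

Thus, when the two equilibria of [7] merge and vanish, no nonlinear equilibrium survives them.

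### 4.2 Risk Aversion above One

**Theorem 4.3.** *Let $p<0$. Let $h$ have decreasing impatience and satisfy $h(t)\le Ch(2t)$, as generalized hyperbolas do. Put $H=\int_0^\infty h$. A linear equilibrium exists if and only if $yH\ge1$. No equilibrium exists if*
$$yH<\frac{\theta^2}{\theta^2+2r}.$$
*In particular, when $r=0$ an equilibrium exists if and only if $yH\ge1$.*

The proof is in Appendix C.

**Remark 4.4.** The problem with commitment has a finite value here: $U<0$, and every linear policy with $z\le y$ has finite utility. The failure also occurs at ordinary parameter values. Take $r=1\%$, Sharpe ratio $0.4$ and relative risk aversion $4$, so that $y=3\%$. For $h(t)=(1+\gamma t)^{-\beta}$ there is an equilibrium if $\gamma(\beta-1)\le3\%$, and there is none if $\gamma(\beta-1)>3.375\%$.

### 4.3 Markets with only Nonlinear Equilibria

**Theorem 4.5.** *For every $p<1$, $p\ne0$, there are a market with $r>0$ and a discount function*
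$$h(t)=(1-\eta)\big[(1-\epsilon)e^{-t}+\epsilon e^{-2t}\big]+\eta\,h_1(t),\qquad 0<\eta<1,\tag{4.1}$$
*for which a $C^\infty$ equilibrium exists, but no equilibrium has $F_1(x)/x$ constant. For some $\rho_0>0$ they have the following form.*

(a) *If $0<p<1$, then $\epsilon<0$ and $h_1(t)=e^{-\rho_0t}$. Given any integer $i_0$, one can arrange that $(-1)^ih^{(i)}>0$ for $0\le i\le i_0$.*

(b) *If $p<0$, then $0<\epsilon<1$ and $h_1(t)=e^{-\rho_0t}(1+t)^{-2}$. In particular $h$ is completely monotone.*

The proof is in Appendix D. Theorem 4.1 covers completely monotone discount functions. Part (a) shows that no finite order of monotonicity would do instead. Part (b) shows that Theorem 4.1 is false for every $p<0$.

## 5 Concluding Remarks

The scalar equation of [7] decides existence for an agent with decreasing impatience and relative risk aversion below one. It does not do so in general. We have not settled the range $\theta^2/(\theta^2+2r)\le yH<1$ in Theorem 4.3. Our non-existence results do not address time-dependent, history-dependent or nonsmooth policies. The markets in Theorem 4.5 are constructed together with $h$ and have small Sharpe ratios.

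## 6 Appendix

### A Proof of Proposition 3.1

**Part (i).** For continuous $a$ with $|a|\le Ch$, put
$$v_a(x)=\mathbb E_x\int_0^\infty a(t)U(F_2(X_t))\,dt .$$
Since $U$ has constant sign, Fatou's lemma shows that $|v_{Ch+a}|$ and $|v_{Ch-a}|$ are lower semicontinuous. Their sum $2C|v|$ is continuous, so $v_a$ is continuous.

Suppose also that $a$ is $C^1$ with $|a'|\le Ch$. By the Markov property and Fubini's theorem,
$$v_a(X_t)+\int_0^t\big(a(0)U(F_2)+v_{a'}\big)(X_s)\,ds\quad\text{is a martingale.}\tag{A.1}$$
Integrability follows from $h(t-s)\le e^{Cs}h(t)$.

Let
$$\mathcal H(x,\pi,c)=U(c)+(rx+\mu\pi-c)v'(x)+\tfrac12\sigma^2\pi^2v''(x).$$
Itô's formula and (A.1) with $a=h$ give
$$\mathcal H(x,F_1(x),F_2(x))=-v_{h'}(x).\tag{A.2}$$
Let $\tau\le\epsilon$ be the time at which a deviation ends. Since $|h(\tau+t)-h(t)-\tau h'(t)|\le C\tau^2h(t)$,
$$J_\epsilon=\mathbb E\big[\tau U(c)+v(X_\tau)+\tau v_{h'}(X_\tau)\big]+O(\epsilon^2)
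=v(x)+\epsilon\big(\mathcal H(x,\pi,c)+v_{h'}(x)\big)+o(\epsilon).$$
So $F$ is an equilibrium exactly when $F(x)$ maximizes $\mathcal H(x,\cdot,\cdot)$ for every $x$. A maximum exists only if $v'>0$ and $v''<0$, and it is then given by (3.2).

**Part (ii).** By (3.2), $v$ is $C^3$. Hence $\xi(x)$ is an increasing $C^2$ diffeomorphism onto an open interval. The process $\xi_t$ has volatility $\theta$ and a continuous drift, which we write as $b-Q$. Let
$$\mathcal L=\nu\partial^2+(b-Q)\partial,\qquad G(\xi)=U(F_2)=e^{\kappa\xi}/p,\qquad g=G' .$$
Write $u_a(\xi)=v_a(x(\xi))$ and $m_a=u_a'$, and omit the index when $a=h$. Then $m=e^{-\xi}x'(\xi)>0$ and $n=m/g$. Equation (A.2) becomes
$$-u_{h'}=(1-p)G+re^{-\xi}x+\nu m .\tag{A.3}$$
Differentiating (A.2) in $x$ gives $-v_{h'}'=rv'+\mathcal Le^{-\xi}=Qv'$. In other words, $-m_{h'}=Qm$.

Paths with different starting points do not cross, and $G$ is increasing. So $u_a$ is nondecreasing whenever $a\ge0$. It follows that $\inf R\le Q\le\sup R$, and that each $u_a$ is locally Lipschitz with $|m_a|\le Cm$. A diffusion with bounded drift and constant volatility reaches any finite endpoint with positive probability. Admissibility therefore forces the range of $\xi$ to be $\mathbb R$.

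Let $a$ be as in (A.1). On each compact interval, (A.1) identifies $u_a$ with the classical solution of a Dirichlet problem. Thus $u_a$ is $C^2$ and
$$j_a:=\mathcal Lu_a=\nu m_a'+(b-Q)m_a=-u_{a'}-a(0)G .$$
In particular
$$j_a'=-m_{a'}-a(0)g,\qquad j'=Qm-g.\tag{A.4}$$
If moreover $a\ge h/C$, then $A_a=j_a/m_a$ satisfies, almost everywhere,
$$A_a'=\frac{j_a'}{m_a}-\frac{A_a(A_a-b+Q)}\nu\le C-\frac{A_a^2}{2\nu}.\tag{A.5}$$
A large negative value of $A_a$ would cause blow-up at a finite distance to the right, and a large positive value would cause blow-up to the left. Hence $A_a$ is bounded, and so is $m_a'/m_a$. We apply this to $a=h$ and to $a=h-h'$, for which $m_a=(1+Q)m$. It shows that $|n'|\le Cn$, and that $Q$ is $C^1$ with bounded derivative.

Next put $B=bm-j=Qm-\nu m'$. By (A.4),
$$\nu B'+bB=rQm+\nu g\ge\nu g .$$
We have $|B|\le Cm$, $b\ge\nu$ and $\int_{-\infty}^0e^\xi m\,d\xi=x(0)<\infty$. So $e^{b\xi/\nu}B\to0$ along a sequence tending to $-\infty$. Integration gives $B\ge\nu g/y$, that is,
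$$\frac1n\le\frac y\nu\,(b-A).\tag{A.6}$$
In particular $n\ge1/C$.

Finally, the derivative of $\xi_t$ with respect to its starting point is $\exp(-\int_0^tQ'(\xi_s)ds)$. Girsanov's theorem with density $e^{\kappa\theta W_t-\nu\kappa^2t}$ gives
$$\partial_\xi\,\mathbb E_\xi G(\xi_t)=g\,N_t1.\tag{A.7}$$
By Tonelli's theorem, $m_a=g\int_0^\infty a(t)N_t1\,dt$ almost everywhere. This contains (3.3).

**Part (iii).** The function $N_t1$ and its spatial derivatives are $O(e^{\Lambda t})$. So $n=\int hN_t1\,dt$ is smooth, positive and periodic. Integration by parts in $t$ gives $\mathcal An=Qn-1$. With $m=gn$ and $j=\nu m'+(b-Q)m$, this says that $j'=Qm-g$. Define
$$x(\xi)=\int_{-\infty}^\xi e^sm(s)\,ds,\qquad F_1(x(\xi))=\frac{\mu}{\sigma^2}x'(\xi),\qquad F_2(x(\xi))=e^{\xi/(1-p)} .$$
Then $x$ is a diffeomorphism of $\mathbb R$ onto $(0,\infty)$. The function $\mathcal Lx-(rx+\mu F_1-F_2)$ vanishes at $-\infty$, and its derivative is $e^\xi(j'-Qm+g)=0$. So if $\xi_t$ has generator $\mathcal L$, then $x(\xi_t)$ solves (2.1).

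We have $|\mathbb E_\xi G(\xi_t)|\le e^{Ct}|G(\xi)|$. Integrate (A.7) from the end of the line at which $G$ vanishes. This shows that the value $u$ is finite and that $u'=m$. Hence $v'=e^{-\xi}$ and $v''=-e^{-\xi}/x'$, which gives (3.2). $\square$

### B Proof of Theorem 4.1

A root of (2.2) gives an equilibrium. For the converse, note that $\varphi(z)\to1/p>1$ as $z\to\infty$. By continuity, it is enough to find $z_0$ such that
$$z_0\ge0,\qquad \hat h(p(z_0-y))<\infty,\qquad\varphi(z_0)\le1.\tag{B.1}$$
Let $\lambda=\lim_{t\to\infty}h(t)e^{\rho_\infty t}$. If $\rho_\infty>py$, take $z_0=0$. If $\rho_\infty=py$ and $\lambda<p$, then $\varphi(0+)=\lambda/p<1$, and a small $z_0$ will do. We may therefore assume that an equilibrium is given and that
$$\rho_\infty<py,\qquad\text{or}\qquad\rho_\infty=py\ \text{ and }\ \lambda\ge p .$$

**Step 1: $n$ is bounded on $[0,\infty)$.** Since $Q\ge\rho_\infty$, we have $\mathbb E_\xi G(\xi_t)\le e^{\kappa(y-\rho_\infty)t}G(\xi)$.

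In the first case, choose $\rho\in(\rho_\infty,py)$. Then $-h'\le\rho h$ for large $t$, so $-u_{h'}\le\rho u+CG$. In the second case, put $\rho=py=\kappa(y-\rho_\infty)$. Then
$$-u_{h'}-\rho u\le G\int_0^\infty(-h'-\rho h)e^{\rho t}dt=(1-\lambda)G\le(1-p)G .$$
Let $w=e^{-\xi}x=\int_{-\infty}^\xi e^{s-\xi}m(s)\,ds$, so that $0\le w\le u$ and $w'=m-w$. By (A.3),
$$\nu m+rw\le\rho u+KG\tag{B.2}$$
for some $K\ge0$, with $K=0$ in the second case. The function $\tilde u=u-(r/y)w$ lies between $(1-r/y)u$ and $u$, and
$$\Big(\frac{\tilde u}G\Big)'=\frac{1+\kappa}{y}\cdot\frac{\nu m+rw-pyu}G\le\frac{1+\kappa}y\Big(K-(py-\rho)\frac{\tilde u}G\Big).$$
In both cases $\tilde u/G$ is bounded on $[0,\infty)$. So is $u/G$, and by (B.2) so is $n$. Together with Proposition 3.1(ii), this gives
$$-C\le\log n(\xi)\le C(1+\xi^-),\qquad \xi^-=\max(-\xi,0).\tag{B.3}$$

**Step 2: backward paths.** The rest of the argument is in the spirit of Donsker and Varadhan [4]. Let $\Phi_{s,t}$ be the flow of the equation for $Z$ in (3.1), and let $M$ bound its drift. Each $\Phi_{s,t}$ is an increasing $C^1$ diffeomorphism of $\mathbb R$, with derivative $\exp(-\int_s^tQ')$ along the path.

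Fix $T\ge2$. Let $Y_T$ be normal with mean $(M+1)T$ and variance $1$, independent of $W$, and call its density $f_T$. For $0\le t\le T$ put $Y_t=\Phi_{t,T}^{-1}(Y_T)$. The density of $Y_t$ is
$$f_t(\xi)=\mathbb E\big[f_T(\Phi_{t,T}(\xi))\,\Phi_{t,T}'(\xi)\big]\in\big(0,e^{C(T-t)}\big].$$
We have $|Y_t-Y_T+\theta(W_T-W_t)|\le MT$. Hence $\mathbb EY_t^-\le C$ and $\mathbb EY_t^2\le CT^2$, uniformly in $t$ and $T$. By (B.3), and because normal laws maximize entropy at given variance,
$$|\mathbb E\log n(Y_t)|\le C,\qquad -C(T-t)\le-\mathbb E\log f_t(Y_t)\le C\log T.\tag{B.4}$$

Let $t+l\le T$. The variable $Y_{t+l}$ is independent of the increments of $W$ on $[t,t+l]$. For positive continuous $\chi$, the change of variable $\xi\mapsto\Phi_{t,t+l}(\xi)$ therefore gives
$$\mathbb E\frac{N_l\chi}{n}(Y_t)=\int\frac{f_t}{n}\,N_l\chi\,d\xi
=\mathbb E\Big[\frac{f_t}n(Y_t)\,\frac\chi{f_{t+l}}(Y_{t+l})\,e^{\kappa\int_t^{t+l}(y-Q(Y_s))ds}\Big].$$
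Here the Jacobian has absorbed the factor $\exp(-\int Q')$ in (3.1). Put
$$\Gamma(t)=\mathbb E\log\frac n{f_t}(Y_t)+\kappa\int_0^t\big(y-\mathbb EQ(Y_s)\big)ds .$$
Take $\chi=n$ and then $\chi=1$. Jensen's inequality and (B.4) give
$$\mathbb E\frac{N_ln}n(Y_t)\ge e^{\Gamma(t+l)-\Gamma(t)},\qquad \mathbb E\frac{N_l1}n(Y_t)\ge\frac1Ce^{\Gamma(t+l)-\Gamma(t)},\tag{B.5}$$
with $C$ independent of $t$, $l$ and $T$.

**Step 3: averaging.** Along some sequence $T\to\infty$, the average $T^{-1}\int_0^T\mathbb EQ(Y_t)\,dt$ has a limit $\bar Q$. Put $s=\kappa(\bar Q-y)$. For fixed $l$, (B.4) gives
$$\int_0^{T-l}\big(\Gamma(t+l)-\Gamma(t)\big)dt=\int_{T-l}^T\Gamma-\int_0^l\Gamma\ \ge\ -slT-o(T).$$
Jensen's inequality in $t$ then gives
$$\liminf\frac1T\int_0^{T-l}e^{\Gamma(t+l)-\Gamma(t)}dt\ge e^{-sl}.$$
Divide (3.5) and the first equation of (3.3) by $n$. Evaluate them at $Y_t$, take expectations and average over $t\in[0,T]$. By (B.5) and Fatou's lemma,
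$$q-\bar Q\ge\hat k(s),\qquad\hat h(s)\le C .$$
Let $z_0=s+\bar Q$, so that $p(z_0-y)=s$. By (3.4), $z_0\hat h(s)\le1$. Since $\hat h(s)$ is finite, $s\ge-\rho_\infty\ge-py$, and so $z_0\ge0$. This is (B.1). $\square$

### C Proof of Theorem 4.3

The doubling condition gives $h(t)\ge(1+t)^{-\beta}/C$ for some $\beta>0$. In particular $\rho_\infty=0$. So $\varphi(z)$ is finite exactly for $z\le y$, and it increases continuously from $0$ to $yH$ on $[0,y]$. This proves the statement on linear equilibria.

Now let any equilibrium be given. We must show that $yH\ge\nu/b$.

**Step 1: size of $u$.** The left side of (A.3) is nonpositive, so $\nu m\le(1-p)|G|$. Also $m\ge g/C$, and $u(+\infty)=0$ by dominated convergence. Hence
$$e^{\kappa\xi}/C\le|u(\xi)|\le Ce^{\kappa\xi}.\tag{C.1}$$

**Step 2: the scale density decays uniformly.** Let $\psi(\xi)=\exp\big(\nu^{-1}\int_0^\xi(Q-b)\big)$ be the scale density of $\xi_t$. We claim that
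$$\psi(+\infty)=0,\qquad\int_\xi^\infty\psi\le C_0\,\psi(\xi)\quad\text{for all }\xi.\tag{C.2}$$
The function $S(L)=\sup_\xi\log(\psi(\xi+L)/\psi(\xi))$ is subadditive, and $|S(L)|\le CL$. So $S(L)/L$ tends to $\bar S=\inf_{L>0}S(L)/L$. It suffices to show that $\bar S<0$.

Suppose $\bar S\ge0$, and fix $\delta>0$. For large $L$ we have $S(l)\le\bar Sl+\delta L/3$ for all $l\in[0,L]$. Choose an interval $[\xi_0,\xi_0+L]$ over which the increment of $\log\psi$ is at least $\bar SL-1$. Subtracting the increments over two end pieces, we get
$$\psi(t)/\psi(s)\ge e^{-\delta L}\qquad\text{for }\xi_0\le s\le t\le\xi_0+L .$$

Start the diffusion at the midpoint. It leaves through $\xi_0$ with probability at least $\frac12e^{-\delta L}$. The nonnegative function
$$f(\xi)=\frac1\nu\int_{\xi_0}^\xi\psi(s)\int_s^{\xi_0+L}\frac{dt}{\psi(t)}\,ds$$
solves $\mathcal Lf=-1$, so the mean exit time is at most $L^2e^{\delta L}/\nu$. By Markov's inequality, $\xi_0$ is reached by time $T_L=4L^2e^{2\delta L}/\nu$ with probability at least $\frac14e^{-\delta L}$.

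Decreasing impatience gives $h(s+t)\ge h(s)h(t)$. The strong Markov property now yields
$$|u(\xi_0+L/2)|\ge\tfrac14e^{-\delta L}h(T_L)\,|u(\xi_0)| .$$
By (C.1), $e^{\kappa L/2}\ge L^{-2\beta}e^{-(1+2\beta)\delta L}/C$. Since $\kappa<0$, this is false for small $\delta$ and large $L$. This proves (C.2).

**Step 3: a slowly varying kernel.** Fix $\epsilon>0$ and let $a(t)=h(t+T)$, so that $h(T)h\le a\le h$. We claim that for large $T$
$$-a'\le\epsilon a,\qquad k*a\le(q-1/H+\epsilon)\,a.\tag{C.3}$$
The first inequality holds once $R(T)\le\epsilon$. For the second, put $w=t+T$ and write
$$\frac{k*a(t)}{a(t)}=\int_0^{w-T}k(l)\frac{h(w-l)}{h(w)}\,dl .$$
For $l\le w/2$ the ratio in the integrand is bounded, and for fixed $l$ it tends to $1$ as $w\to\infty$. By dominated convergence and (3.4), this part contributes at most $\int k+o(1)=q-1/H+o(1)$.

For $l>w/2$, note that $k*h\le qh$ implies $\int_{l-1}^lk\le qh(l)/h(1)\le Ch(w)$. Cutting the range into unit intervals bounds this part by $C\sum_{i\ge0}h(T+i)$, which tends to $0$. This proves (C.3).

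**Step 4: comparison.** By (A.4) and (C.3), $j_a'\le\epsilon m_a$. The identity in (A.5) then gives $(\psi A_a)'\le\epsilon\psi$. Since $A_a$ is bounded, integration over $[\xi,\infty)$ and (C.2) give
$$A_a\ge-C_0\,\epsilon,\tag{C.4}$$
where $C_0$ does not depend on $\epsilon$.

The function $\ell=\log(m/m_a)$ is bounded and $C^2$, and $\nu\ell'=A-A_a$. As for any bounded $C^2$ function on $\mathbb R$, there are points $\xi_i$ along which $\ell\to\sup\ell$, $\ell'\to0$ and $\limsup\ell''\le0$. We derive three inequalities at these points.

First, insert $n\le e^{\sup\ell}m_a/g$ into the right side of (3.5) and use (C.3). We get $q-Q\le e^{\sup\ell-\ell}(q-1/H+\epsilon)$ almost everywhere, hence everywhere by continuity. Thus
$$1/H\le Q(\xi_i)+\epsilon+o(1).$$

Second, (A.4) and (A.5) give
$$\nu\ell''=Q-\frac1n-\frac{j_a'}{m_a}-\ell'\,(A+A_a-b+Q),$$
and so
$$Q(\xi_i)\le1/n(\xi_i)+\epsilon+o(1).$$

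Third, (A.6), (C.4) and $\ell'(\xi_i)\to0$ give
$$1/n(\xi_i)\le\frac y\nu(b+C_0\epsilon)+o(1).$$

Together these give $1/H\le y(b+C_0\epsilon)/\nu+2\epsilon$. Letting $\epsilon\downarrow0$ finishes the proof. $\square$

### D Proof of Theorem 4.5

We first find a periodic solution of (3.3) for $h_0(t)=(1-\epsilon)e^{-t}+\epsilon e^{-2t}$. We then add a tail $h_1$ that keeps this solution's value finite but rules out the linear one.

**Step 1: scaling.** Let $\omega=10\sqrt6$, and let $\mathbb T$ be the circle of length $2\pi/\omega$. For $V$ in the Sobolev space $H^2(\mathbb T)$, $D>0$ and $d\in\mathbb R$, set
$$\nu=\epsilon^2D,\qquad y=1+\epsilon d,\qquad Q(\xi)=1+\epsilon V(\xi/\epsilon).$$
For small $\epsilon\ne0$ this defines a market with $r=y-\nu/(1-p)>0$. In the variable $w=\xi/\epsilon$,
$$\mathcal Af=Df''+\big((d+\epsilon\kappa D-V)f\big)'+\epsilon\kappa(d-V)f ,$$
which also makes sense at $\epsilon=0$.

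The principal eigenvalue $\Lambda$ is simple. Both $\Lambda$ and its positive eigenfunction $\phi$, normalized by $\int_{\mathbb T}\phi=1$, depend continuously on the parameters. Integrating the eigenvalue equation gives
$$\Lambda=\epsilon\kappa\Big(d-\int V\phi\Big).\tag{D.1}$$
For $\rho>\Lambda$ the operator $\rho-\mathcal A:H^3\to H^1$ is invertible, and $n_\rho=(\rho-\mathcal A)^{-1}1>0$ depends smoothly on the parameters. For $h=h_0$ and $\epsilon\neq0$, (3.3) is equivalent to
$$\mathcal T(V,D,d,\epsilon):=V-\frac{n_2}{(1-\epsilon)n_1+\epsilon n_2}=0 .$$

**Step 2: a nonconstant solution at $\epsilon=0$.** We use the device of Crandall and Rabinowitz [3]. The constant $V=1/2$ is a solution for all $(D,d)$. The derivative of $\mathcal T$ in $V$ at this solution multiplies $e^{il\omega w}$, $l\in\mathbb Z$, by
$$M_l=1-\frac{il\omega}{2(1+\zeta_l)(2+\zeta_l)},\qquad\zeta_l=Dl^2\omega^2+il\omega\big(\tfrac12-d\big).$$
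At $(D_0,d_0)=(1/600,\,2/5)$ we have $\zeta_l=l^2+il\sqrt6$, and
$$M_l=1-\frac{5\sqrt6\,il}{(l^2-1)(l^2-2)+\sqrt6\,il\,(3+2l^2)} .$$
So $M_l=0$ exactly for $l=\pm1$, and $M_l\to1$ as $|l|\to\infty$. Since $3+2\zeta_1\ne0$, the map $(D,d)\mapsto M_1\in\mathbb C$ has invertible derivative at $(D_0,d_0)$.

Let $E\subset H^2(\mathbb T)$ consist of the real functions without the modes $l=\pm1$. The map
$$(\alpha,f,D,d)\mapsto\alpha^{-1}\,\mathcal T\big(\tfrac12+\alpha(\cos\omega w+f),D,d,0\big),\qquad f\in E,$$
extends smoothly to $\alpha=0$ and vanishes at $(0,0,D_0,d_0)$. Its derivative there in $(f,D,d)$ is an isomorphism from $E\times\mathbb R^2$ onto $H^2(\mathbb T)$.

By the implicit function theorem, we may fix a small $\alpha\ne0$ and a solution $(f,D,d)$ with $d<1/2$ at which this derivative is still invertible. The corresponding $V$ is not constant. A second application of the theorem, with $\alpha$ fixed, continues this solution of $\mathcal T=0$ to all small $\epsilon$.

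**Step 3: at $\epsilon=0$ this solution has $\int V\phi<1/2$.** Here $\mathcal A\phi=0$, and $\int\mathcal Af=0$ for every $f$. So any positive $f=\phi e^\chi$ satisfies
$$\int\phi\,\frac{\mathcal Af}f=\int\mathcal A(\phi\chi)+D\int\phi\,\chi'^2\ge0 .$$
Take $f=n_1-n_2=(2-\mathcal A)^{-1}n_1>0$. Since $V=n_2/n_1$, we have $\mathcal Af/f=2-1/(1-V)$. Hence $\int\phi/(1-V)\le2$. As $V$ is not constant, Jensen's inequality is strict and gives $\int V\phi<1/2$.

**Step 4: choice of the tail.** Fix $\vartheta$ with $\max(d,\int V\phi)<\vartheta<1/2$ at $\epsilon=0$. Take $\epsilon$ small with $\epsilon\kappa<0$. For the continued solution put
$$\rho_0=\epsilon\kappa(d-\vartheta),\qquad z_1=y-\rho_0/p,\qquad\varphi_0(z)=z\,\hat h_0(p(z-y)).$$
By (D.1), $\max(0,\Lambda)<\rho_0<1$. Moreover
$$\varphi_0(z_1)=\Big(1+\epsilon d-\frac{\rho_0}p\Big)\Big(\frac{1-\epsilon}{1-\rho_0}+\frac\epsilon{2-\rho_0}\Big)=1+\epsilon\big(\vartheta-\tfrac12\big)+O(\epsilon^2).$$
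Hence, for $\epsilon$ small enough,
$$\varphi_0(z_1)>1\ \text{ if }p>0,\qquad\varphi_0(z_1)<1\ \text{ if }p<0.\tag{D.2}$$
If $p>0$, we also require $py<1+\epsilon$ and $|\epsilon|\le2^{-i_0}$, where we may assume $i_0\ge1$. Then $h_0(t)e^{pyt}$ is decreasing, and $(-1)^ih_0^{(i)}>0$ for $i\le i_0$. We now fix $\epsilon$ and $\rho_0$.

**Step 5: an equilibrium for $h$.** In both cases $h_1(t)=\int e^{-\rho t}\,\Pi(d\rho)$, for a probability $\Pi$ on $[\rho_0,\infty)$ with finite mean. For the discount function (4.1), condition (3.3) reads
$$\mathcal T+\frac{\eta}{(1-\eta)\,\epsilon}\cdot\frac{\int(1+\epsilon V-\rho)\,n_\rho\,\Pi(d\rho)}{(1-\epsilon)n_1+\epsilon n_2}=0 .$$
Since $\Lambda<\rho_0$, the resolvents $(\rho-\mathcal A)^{-1}:H^1\to H^3$ are bounded uniformly in $\rho\ge\rho_0$. By the Neumann series, the integral is a smooth function of $(V,D,d)$ near our solution.

The implicit function theorem continues the solution once more, to small $\eta>0$. The market moves slightly, and all the strict inequalities above persist. Each $n_\rho$ has one more derivative than $V$, uniformly in $\rho$, so (3.3) shows by induction that $V$ is smooth. Since $\Lambda<\rho_0<1$, Proposition 3.1(iii) gives a $C^\infty$ equilibrium.

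**Step 6: there is no linear equilibrium.** Let $p>0$. Then $\varphi(z)$ is finite only for $z>z_1$. With $\tilde h(t)=h_0(t)e^{pyt}$,
$$\varphi_0(z)=\frac1p\int_0^\infty e^{-t}\,\tilde h\Big(\frac t{pz}\Big)dt,$$
which is increasing in $z$. By (D.2), $\varphi(z)\ge(1-\eta)\varphi_0(z_1)>1$ for all $z>z_1$, provided $\eta$ is small.

Let $p<0$. Then $\varphi(z)$ is finite only for $z\le z_1$, and $\varphi_0$ is increasing on $(0,z_1]$. By (D.2), $\varphi(z)\le\varphi_0(z_1)+\eta z_1<1$ on this interval, provided $\eta$ is small.

In both cases (2.2) has no positive root. By Remark 3.2, no equilibrium has $F_1(x)/x$ constant. $\square$
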